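\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{argmin}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A counting proof of sparse recovery for randomized pick-freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a one-page proof of the theorem of de Castro and Janon that the Thresholded-Lasso finds $s$ relevant variables among $p$ from $\mathcal O(s\log p)$ noisy Rademacher measurements. We check that one quadratic form is nonnegative on a finite set of integer vectors, and then take an average. No net, restricted isometry, coherence bound or empirical process is needed, and all constants are explicit. We also show that the printed statement needs a small correction for strongly correlated noise, and we prove the corrected version.
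\end{abstract}

\section{Introduction}

\subsection{Context: Sobol indices and sparse regression}

Let $Y=f(X_1,\dots,X_p)$ be a function of independent random inputs. The Sobol index $S_i$ is the share of the variance of $Y$ explained by $X_i$ alone \cite{sobol}. When $f$ is additive, a pick-freeze experiment, which keeps the inputs in a set $F$ and redraws the others, estimates $\sum_{i\in F}S_i$. Subtracting the estimate for the complement of a uniformly random $F$ gives a noisy value of $\sum_i\pm S_i$, with independent signs.

De Castro and Janon \cite{dCJ} proposed to collect $n$ such values and to apply the Lasso \cite{tibshirani}. If only $s$ indices are nonzero, an analysis by mutual coherence \cite{lounici} requires $n$ of order $s^2\log p$. Their main result \cite[Theorem~3]{dCJ} bounds the $\ell^\infty$ error as soon as $n$ is of order $s\log p$. This is the theorem we prove again.

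\subsection{Known proofs and a shortcut}

The proof in \cite{dCJ} quotes the restricted isometry property of Rademacher matrices, and a result of \cite{dC} that turns it into the Universal Distortion Property. It deduces an $\ell^1$ error bound, and passes to $\ell^\infty$ through a coherence estimate and the optimality conditions of the Lasso.

A shorter route is to bound the $\ell^2$ error by the argument of Bickel, Ritov and Tsybakov \cite{BRT}. The whole difficulty is then the restricted eigenvalue condition, a lower bound on the design that holds uniformly over a cone. It can be proved directly by symmetrization, contraction and concentration of empirical processes \cite{tropp,vdGM}. It can also be proved in two stages. The first stage is a bound that is uniform over all sparse vectors, obtained from nets and two-sided concentration \cite{BDDW,MPT}, from a PAC-Bayesian inequality \cite{oliveira}, or from VC theory \cite{LM}. The second stage extends this bound to the cone. A very short way to do so is Oliveira's transfer principle \cite[Lemma~5.1]{oliveira}, see also Lecu\'e and Mendelson \cite[Lemma~2.7]{LM}, which rests on Maurey's random sampling \cite{pisier}. These two papers are the closest to ours.

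Our observation is that \emph{the first stage can be left out}. Maurey's sampling only ever produces sums of $k$ signed basis vectors, with $k$ of order $s$. There are at most $(2p)^k$ of these, so a one-sided tail bound for a single vector and a union bound are enough. The passage from this finite set to the whole space is an exact identity, with no approximation error to control.

The individual computations are known. The averaging identity is that of \cite{oliveira,LM}, the single-vector estimate is as in Achlioptas \cite{achlioptas}, and the Lasso step follows \cite{BRT}. Pairing Maurey's sampling with a count of its possible outcomes is an established device in convex aggregation, see Tsybakov \cite{tsybakov} and especially Lecu\'e \cite[Section~3.1]{lecue}. We have not seen it used to remove the first stage above, and this shortcut is what we contribute to the proof.

\subsection{Organization of the paper}

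Section~\ref{sec:bound} sets up the model and states an error bound valid for any noise vector (Theorem~\ref{t:l2}). Section~\ref{sec:main} deduces the theorem of de Castro and Janon (Theorem~\ref{t:main}). Appendix~\ref{app:proof} proves Theorem~\ref{t:l2} from first principles. Appendix~\ref{app:noise}, which neither proof uses, treats noise with arbitrary correlations.

\section{An error bound for the convex relaxation}
\label{sec:bound}

\subsection{Notation and model}

Throughout, $p\geq2$ and $1\leq s\leq p$ are integers, and $S\in\R^p$ is \emph{$s$-sparse}, meaning that it has at most $s$ nonzero entries. We observe
\[
E=\Phi S+\epsilon\in\R^n ,
\]
where $\Phi$ is an $n\times p$ \emph{Rademacher matrix}: its entries are independent and uniform on $\{\pm1\}$. For $r>0$, the Lasso is
\begin{equation}\label{e:lasso}
\hat S\in\argmin_{U\in\R^p}\Big(\frac1n\norm{E-\Phi U}_2^2+2r\norm U_1\Big).
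\end{equation}
We write $e_1,\dots,e_p$ for the standard basis of $\R^p$, and $\gamma_T$ for the restriction of a vector $\gamma$ to a set $T$ of coordinates. The noise enters only through
\[
Z=\frac1n\Phi^\top\epsilon\in\R^p .
\]

\subsection{Error bound and thresholding}

\begin{thm}[$\ell^2$ error bound]\label{t:l2}
Let $n\geq1600\,s\log(2p)$. With probability at least $1-e^{-n/48}$, the matrix $\Phi$ has the following property. For every $s$-sparse $S$, every $\epsilon\in\R^n$ and every $r>0$ such that $\norm Z_\infty\leq r/2$, all solutions of \eqref{e:lasso} satisfy
\begin{equation}\label{e:l2}
\norm{\hat S-S}_\infty\leq\norm{\hat S-S}_2\leq16\,r\sqrt s .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{cor}[Support recovery]\label{c:support}
If \eqref{e:l2} holds and every nonzero $|S_i|$ exceeds $32r\sqrt s$, then $\{i:|\hat S_i|>16r\sqrt s\}$ is the support of $S$.
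\end{cor}

\begin{proof}
If $S_i=0$ then $|\hat S_i|\leq16r\sqrt s$. Otherwise $|\hat S_i|\geq|S_i|-16r\sqrt s>16r\sqrt s$.
\end{proof}

\section{Recovery beyond the square-root bottleneck}
\label{sec:main}

We now obtain \cite[Theorem~3]{dCJ}, with numerical values for its three universal constants. The noise hypothesis is stated in the form in which the original proof uses it; Remark~\ref{r:noise} explains why.

\begin{thm}[de Castro and Janon]\label{t:main}
Set $C_1=1600$, $C_2=2$ and $C_3=1/48$. Let $c>1$ and $\sigma>0$, and suppose that:
\begin{enumerate}
\item $n\geq n_0:=C_1s\log(C_2p)$;
\item each $Z_i$ is centered Gaussian with variance at most $\sigma^2/n$, either conditionally on $\Phi$ or unconditionally;
\item $r\geq r_1:=45\,\sigma\sqrt{c\log p/n}$.
\end{enumerate}
Then, with probability greater than $1-3p^{-c}-2\exp(-C_3n)$, all solutions of \eqref{e:lasso} satisfy \eqref{e:l2}, and in particular
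\begin{equation}\label{e:main}
\norm{\hat S-S}_\infty\leq t:=\sigma\sqrt{\frac{n_0}n}\,\Big[\frac r{r_1}\Big]\Big[C_1'+\frac{C_2'}{\sqrt s}\Big]\sqrt s ,
\end{equation}
where $C_1'=35869\sqrt{c(2+c)}/C_1$ and $C_2'=46.31\sqrt{c/C_1}$.
\end{thm}

\begin{proof}
$\bullet$ The Gaussian tail bound and a union bound give
\[
\P\big(\norm Z_\infty>r_1/2\big)\leq2p\exp\Big(-\frac{nr_1^2}{8\sigma^2}\Big)\leq2p^{1-253c}\leq2p^{-c}.
\]
By Theorem~\ref{t:l2}, \eqref{e:l2} therefore holds with probability at least $1-2p^{-c}-e^{-n/48}$.

\noindent$\bullet$ It remains to compare constants. Since $\sigma\sqrt{n_0/n}\geq\frac{40}{45}\,r_1\sqrt{s/c}$,
\[
t\geq\frac{40}{45}\cdot\frac{35869}{1600}\sqrt{2+c}\;rs\geq34\,rs\geq16\,r\sqrt s .\qedhere
\]
\end{proof}

\begin{rem}[Strength of the statement]
The additional hypothesis $s\geq6(2+c)/C_1$ of \cite{dCJ} is not needed, and \eqref{e:l2} improves on \eqref{e:main} by a factor of at least $2\sqrt s$. The order $r\sqrt s$ itself is not new. The last display of the original proof has the bound $(1.0316+799\sqrt{(2+c)s/C_1})\,r$, which, for our $C_1$, also follows from \eqref{e:l2}.
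\end{rem}

\begin{rem}[The noise hypothesis]\label{r:noise}
Hypothesis~2 holds for independent $\mathcal N(0,\sigma_j^2)$ errors with $\sigma_j\leq\sigma$, drawn independently of $\Phi$. More generally, it holds if the law of $\epsilon$ given $\Phi$ is $\mathcal N(0,\Sigma)$, where $\Sigma$ may depend on $\Phi$ and has largest eigenvalue at most $\sigma^2$. This is the noise model of \cite[Theorems~1 and~2]{dCJ}.

The statement of \cite[Theorem~3]{dCJ} bounds only the diagonal entries of $\Sigma$, and its proof then asserts Hypothesis~2. This step is invalid for general $\Sigma$, and the statement, read as allowing all correlations, is false (Proposition~\ref{p:counter}). For noise independent of $\Phi$, it becomes true once $3\exp(-56r^2/r_1^2)<2\cdot10^{-24}$ is added to the failure probability (Proposition~\ref{p:corr}). In particular it then holds exactly as printed whenever $p^c\leq10^{23}$.
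\end{rem}

\section{Conclusions}

Recovery from $\mathcal O(s\log p)$ Rademacher measurements follows from Markov's inequality, a union bound and the expansion of a square. The proof uses three facts about the design: its rows are independent, their one-dimensional projections have second moment $1$ and fourth moment at most $3$, and its columns have norm $\sqrt n$.

\appendix

\section{Proof of Theorem \ref{t:l2}}
\label{app:proof}

Let $k=32s+1$, and let $V$ be the set of sums of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, repetitions allowed. Thus $\#V\leq(2p)^k$. Consider the quadratic form
\[
Q(x)=\frac2n\norm{\Phi x}_2^2-\norm x_2^2 .
\]
Since $\Phi$ has entries $\pm1$, we have $Q(\pm e_i)=1$ for all $i$.

\subsubsection*{Step 1: Counting}

Fix a unit vector $v$. The variables $\xi_j=(\Phi v)_j$ are independent, with $\E\xi_j^2=1$ and $\E\xi_j^4=3-2\sum_iv_i^4\leq3$. As $e^{-x}\leq1-x+x^2/2$ for $x\geq0$,
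\[
\E e^{-\xi_j^2/6}\leq1-\frac16+\frac3{72}=\frac78\leq e^{-1/8}.
\]
By Markov's inequality,
\[
\P\big(Q(v)<0\big)=\P\Big(\sum_{j=1}^n\xi_j^2<\frac n2\Big)\leq e^{n/12}e^{-n/8}=e^{-n/24}.
\]
By homogeneity, $\P(Q(v)<0)\leq e^{-n/24}$ for every fixed $v\in\R^p$. Moreover $\log\#V\leq33s\log(2p)\leq n/48$. Hence, with probability at least $1-e^{-n/48}$, the form $Q$ is nonnegative on $V$. From now on we fix such a matrix $\Phi$.

\subsubsection*{Step 2: Averaging}

Let $\norm\gamma_1=1$. Draw $W_1,\dots,W_k$ independently, each equal to $\operatorname{sign}(\gamma_i)e_i$ with probability $|\gamma_i|$. Each has mean $\gamma$, and their sum lies in $V$. Expanding $Q$ into $k$ diagonal terms and $k(k-1)$ cross terms, we get
\[
0\leq\E\,Q(W_1+\dots+W_k)=k+k(k-1)\,Q(\gamma).
\]
So $Q(\gamma)\geq-1/(32s)$. By homogeneity,
\begin{equation}\label{e:RE}
\norm\gamma_2^2\leq\frac2n\norm{\Phi\gamma}_2^2+\frac{\norm\gamma_1^2}{32s}\qquad\text{for all }\gamma\in\R^p .
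\end{equation}

\subsubsection*{Step 3: Control of the error}

Let $\Delta=\hat S-S$ and let $T$ be the support of $S$. Comparing the objective in \eqref{e:lasso} at $\hat S$ and at $S$, and using $\norm Z_\infty\leq r/2$, gives
\begin{align*}
\frac1n\norm{\Phi\Delta}_2^2&\leq2\langle Z,\Delta\rangle+2r\big(\norm S_1-\norm{\hat S}_1\big)\\
&\leq r\norm\Delta_1+2r\big(\norm{\Delta_T}_1-\norm{\Delta_{T^c}}_1\big)=4r\norm{\Delta_T}_1-r\norm\Delta_1 .
\end{align*}
Since $\norm{\Delta_T}_1\leq\sqrt s\norm\Delta_2$, it follows that
\[
\frac1n\norm{\Phi\Delta}_2^2\leq4r\sqrt s\norm\Delta_2\qquad\text{and}\qquad\norm\Delta_1\leq4\sqrt s\norm\Delta_2 .
\]
Substituting both bounds in \eqref{e:RE} yields $\norm\Delta_2^2\leq8r\sqrt s\norm\Delta_2+\frac12\norm\Delta_2^2$, that is, $\norm\Delta_2\leq16r\sqrt s$.\hfill$\square$

\section{Noise with arbitrary correlations}
\label{app:noise}

Here Hypothesis~2 of Theorem~\ref{t:main} is replaced by
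\begin{equation}\label{e:diag}
\epsilon\sim\mathcal N(0,\Sigma)\text{ is independent of }\Phi,\qquad\Sigma_{jj}\leq\sigma^2\text{ for all }j .
\end{equation}

\subsection{The corrected statement}

\begin{prop}\label{p:corr}
Assume \eqref{e:diag} and Hypotheses~1 and~3 of Theorem~\ref{t:main}. Then all solutions of \eqref{e:lasso} satisfy \eqref{e:l2} and \eqref{e:main} with probability at least
\[
1-2p^{-c}-e^{-n/48}-3\exp(-56r^2/r_1^2).
\]
\end{prop}

\begin{proof}
Only the bound on $Z$ changes. Put $u=r^2/r_1^2$. By convexity of the exponential,
\[
\E\exp\Big(\frac{4\norm\epsilon_2^2}{9n\sigma^2}\Big)\leq\frac1n\sum_{j=1}^n\E\exp\Big(\frac{4\epsilon_j^2}{9\sigma^2}\Big)\leq\Big(1-\frac89\Big)^{-1/2}=3 .
\]
Hence $\norm\epsilon_2^2\leq126\,un\sigma^2$, except with probability at most $3e^{-56u}$. Condition on such an $\epsilon$. Hoeffding's inequality \cite{hoeffding} states that $\P(|\sum_j\pm a_j|>x)\leq2\exp(-x^2/(2\norm a_2^2))$ for independent uniform signs and $x>0$. It gives
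\[
\P\big(\norm Z_\infty>r/2\bigm|\epsilon\big)\leq2p\exp\Big(-\frac{nr_1^2}{1008\,\sigma^2}\Big)\leq2p^{1-2c}\leq2p^{-c}.
\]
We conclude by Theorem~\ref{t:l2} and the inequality $t\geq16r\sqrt s$.
\end{proof}

\subsection{A correction is necessary}

\begin{prop}\label{p:counter}
For any $C_1,C_2,C_3>0$, there is an instance with $c>1$ and $s\geq6(2+c)/C_1$, satisfying \eqref{e:diag} and Hypotheses~1 and~3, in which \eqref{e:main} has probability less than $1-3p^{-c}-2\exp(-C_3n)$.
\end{prop}

\begin{proof}
Take $c=2$, $s=\lceil24/C_1\rceil$, $\sigma=1$, $r=r_1$ and any $S$ with $s$ nonzero entries. Let $\epsilon=g\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$ and $g\sim\mathcal N(0,1)$ is independent of $\Phi$. The ratio $t/r$ does not depend on $n$ and has a finite limit as $p\to\infty$. So $t\leq Kr$ for all large $p$, with $K$ independent of $n$ and $p$.

Let $\Psi=\Phi^\top\Phi/n$ and $M=\max_i\sum_l|\Psi_{il}|$. The optimality conditions of \eqref{e:lasso} give $\norm{Z-\Psi(\hat S-S)}_\infty\leq r$. Thus \eqref{e:main} implies $\norm Z_\infty\leq(1+KM)r$, that is,
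\[
|g|\,\norm{n^{-1/2}\Phi^\top\mathbf 1}_\infty\leq45(1+KM)\sqrt{2\log p}.
\]
For fixed $p$ and $n\to\infty$, we have $M\to1$ in probability, and $n^{-1/2}\Phi^\top\mathbf 1$ converges in law to a standard Gaussian vector $G\in\R^p$ independent of $g$. As $p\to\infty$, $\norm G_\infty/\sqrt{2\log p}\to1$ in probability. Therefore
\[
\limsup_{p\to\infty}\ \limsup_{n\to\infty}\ \P\big(\text{\eqref{e:main} holds}\big)\leq\P\big(|g|\leq45(1+K)\big)<1 ,
\]
whereas $1-3p^{-2}-2\exp(-C_3n)$ tends to $1$ in the same limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{achlioptas}
D.~Achlioptas.
\newblock Database-friendly random projections: Johnson--Lindenstrauss with binary coins.
\newblock {\em J. Comput. System Sci.}, 66(4):671--687, 2003.

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random matrices.
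\newblock {\em Constr. Approx.}, 28(3):253--263, 2008.

\bibitem{BRT}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
\newblock Simultaneous analysis of Lasso and Dantzig selector.
\newblock {\em Ann. Statist.}, 37(4):1705--1732, 2009.

\bibitem{dC}
Y.~de~Castro.
\newblock A remark on the lasso and the Dantzig selector.
\newblock {\em Statist. Probab. Lett.}, 83(1):304--314, 2013.

\bibitem{dCJ}
Y.~de~Castro and A.~Janon.
\newblock Randomized pick-freeze for sparse Sobol indices estimation in high dimension.
\newblock arXiv:1403.5537, 2014. Journal version: {\em ESAIM Probab. Stat.}, 19:725--745, 2015. All our references to statements and proofs are to the arXiv text of March 2014.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{lecue}
G.~Lecu\'e.
\newblock Empirical risk minimization is optimal for the convex aggregation problem.
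\newblock {\em Bernoulli}, 19(5B):2153--2166, 2013.

\bibitem{LM}
G.~Lecu\'e and S.~Mendelson.
\newblock Sparse recovery under weak moment assumptions.
\newblock arXiv:1401.2188, version of March 2015.

\bibitem{lounici}
K.~Lounici.
\newblock Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators.
\newblock {\em Electron. J. Stat.}, 2:90--102, 2008.

\bibitem{MPT}
S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann.
\newblock Uniform uncertainty principle for Bernoulli and subgaussian ensembles.
\newblock arXiv:math/0608665, 2006.

\bibitem{oliveira}
R.~I. Oliveira.
\newblock The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
\newblock arXiv:1312.2903, 2013.

\bibitem{pisier}
G.~Pisier.
\newblock Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\newblock In {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V. \'Ecole Polytechnique, 1981.

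\bibitem{sobol}
I.~M. Sobol.
\newblock Sensitivity estimates for nonlinear mathematical models.
\newblock {\em Math. Modeling Comput. Experiment}, 1(4):407--414, 1993.

\bibitem{tibshirani}
R.~Tibshirani.
\newblock Regression shrinkage and selection via the lasso.
\newblock {\em J. Roy. Statist. Soc. Ser. B}, 58(1):267--288, 1996.

\bibitem{tropp}
J.~A. Tropp.
\newblock Convex recovery of a structured signal from independent random linear measurements.
\newblock arXiv:1405.1102, 2014.

\bibitem{tsybakov}
A.~B. Tsybakov.
\newblock Optimal rates of aggregation.
\newblock In {\em COLT 2003}, Lecture Notes in Artificial Intelligence 2777, pages 303--313. Springer, 2003.

\bibitem{vdGM}
S.~van~de Geer and A.~Muro.
\newblock On higher order isotropy conditions and lower bounds for sparse quadratic forms.
\newblock arXiv:1405.5995, 2014.

\end{thebibliography}

\end{document}
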